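# The Optimal Base for Exact Submodular Knapsack Maximization with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solving the submodular knapsack problem (SKP) exactly on $n$ elements takes $2^{n-o(n)}$ oracle calls in the worst case. Exact solvers, however, are often tested on a fixed objective with independent random costs. We determine the exponential complexity of that setting. For every bounded distribution $\mathcal D$ of positive costs, we give a formula for a constant $c(\mathcal D)$ and a polynomial-space branch-and-bound algorithm that always returns an optimum. For every monotone objective, with high probability over the costs, its expected time is $c(\mathcal D)^{n+o(n)}$. The base is below $2$ unless the costs are constant, and it is about $1.36$ for uniform costs on $(0,1]$. No value-oracle algorithm has a smaller base, even for submodular objectives. The same base is optimal for finding a cheapest member of an arbitrary monotone set family.

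## 1 Introduction

Let $\mathcal U$ be a set of $n$ elements and let $f:2^{\mathcal U}\to\mathbb R$. Write $f(e|S)=f(S\cup\{e\})-f(S)$. The function is *monotone* if these marginal gains are nonnegative, and *submodular* if they do not increase as $S$ grows. In the *submodular knapsack problem* (SKP), we have an oracle for a monotone submodular $f$, positive costs $w_e$ and a budget $W$. We must maximize $f(S)$ subject to $\sum_{e\in S}w_e\le W$. Budgeted coverage, facility location and influence maximization all have this form.

The best polynomial-time ratio for the SKP is $1-1/e$, unless P = NP [8, 16]. Exact methods include constraint generation [14], $A^*$ search [15] and, for unit costs, combinatorial branch-and-bound [17]. Hao, Zhou, Xu and Fu [11] recently gave a branch-and-bound algorithm for general costs, based on their refined subset bound and dual branching.

Hao et al. point out that the SKP contains Hitting Set, so the Strong Exponential Time Hypothesis (SETH) excludes time $(2-\epsilon)^n$ [4]. That reduction uses equal costs. Their experiments, apart from the unit-cost runs, fix the objective first and then draw the costs independently from a normal or uniform distribution. This raises two questions. Does the $2^n$ barrier survive when only the objective is adversarial? If it does not, how fast can an exact solver be?

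Existing general techniques do not answer these questions. Monotone local search [9, 10] beats $2^n$ when a parameterized extension algorithm is available, and an arbitrary oracle provides none. Esmer et al. [6, 7] found the optimal base for *approximating* the cheapest member of a monotone family in the membership model, but for exact solutions and worst-case costs that base is $2$. Beier and Vöcking [2] characterized the binary problems that random coefficients make polynomial, which leaves open the base for the others. We know of no earlier bound below $2^{n-o(n)}$ for the SKP with an arbitrary objective and random costs.

In this paper we answer both questions. For a cost distribution $\mathcal D$, define

$$
c(\mathcal D)=\sup_{\gamma,\beta\ge0}\ \exp\ \mathbb E_{\xi\sim\mathcal D}\,\ln\!\Big(1+e^{-|\beta-\gamma\xi|}-e^{-\max\{\beta,\gamma\xi\}}\Big). \tag{1}
$$

Our results are as follows.

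1. **An exact algorithm with base $c(\mathcal D)$.** It uses polynomial space and is never wrong. With high probability over the costs, its expected time is $c(\mathcal D)^{n+o(n)}$ for all budgets simultaneously (Theorem 3). We have $c(\mathcal D)<2$ whenever $\mathcal D$ is not a point mass. For the two random cost models of [11], the base is about $1.62$ and $1.48$.

2. **A matching lower bound.** With $(c(\mathcal D)-\epsilon)^n$ oracle calls, no randomized algorithm can reliably come within a factor $1-\delta$ of the optimum, where $\delta>0$ depends only on $\mathcal D$ and $\epsilon$ (Theorem 7). Our algorithm uses only monotonicity, so submodularity cannot improve the base.

3. **Consequences.** The results extend to all weighted monotone subset minimization problems, and the algorithm also handles randomly perturbed adversarial costs. In contrast, element branching with the refined subset bound can need $2^{n-o(n)}$ nodes under every cost distribution (Section 6).

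Several ideas are borrowed. Interleaving weight-proportional random choices with branching is the method of Karger and Stein for minimum cuts [12]. Guaranteeing coverage by combining small blocks follows Dantsin et al. [5]. Our key inequality, Lemma 4, is an analogue for monotone families of a theorem of Barvinok and Samorodnitsky [1, Theorem 4.2]. They compare the cardinality of a family with its expected maximum weight, also one coordinate at a time. The lower bound starts from the hidden-set argument of [6, 13]. There a single set is hidden, whereas we must hide a cheap set before the costs are known.

## 2 Notations

Let $\mathcal U=[n]=\{1,\dots,n\}$, $w(S)=\sum_{e\in S}w_e$ and $x_+=\max\{x,0\}$. A set is *feasible* if $w(S)\le W$. Oracle calls, real arithmetic and biased coin flips take unit time.

The objective $f$ is fixed first. The costs are then drawn independently from $\mathcal D$ and shown to the algorithm. The distribution $\mathcal D$ is fixed and concentrated on a bounded subset of $(0,\infty)$, and $o(\cdot)$ terms may depend on it. Since (1) is invariant under scaling, we assume that the costs lie in $(0,1]$. With $\xi\sim\mathcal D$, put

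$$
\psi(\gamma,\beta)=\mathbb E\Big[\ln\big(1+(e^\beta-1)e^{-\gamma\xi}\big)-(\beta-\gamma\xi)_+\Big],\qquad \lambda=\sup_{\gamma,\beta\ge0}\psi(\gamma,\beta).
$$

Considering $\beta\ge\gamma\xi$ and $\beta<\gamma\xi$ separately shows that the bracket equals the logarithm in (1). Hence $c(\mathcal D)=e^\lambda$. Also, $\psi$ is positive when $\gamma,\beta>0$ and zero otherwise.

For $\gamma\ge0$, let $R_\gamma$ be the random set that contains each element $e$ independently with probability $e^{-\gamma w_e}$. Then $\Pr[X\subseteq R_\gamma]=e^{-\gamma w(X)}$. The intersection of independent copies of $R_\gamma$ and $R_{\gamma'}$ is distributed as $R_{\gamma+\gamma'}$.

A family $\mathcal F\subseteq2^{\mathcal U}$ is *monotone* if it is closed under taking supersets. For a nonempty monotone family, define

$$
\mu(\mathcal F)=\min_{S\in\mathcal F}w(S),\qquad P_\gamma(\mathcal F)=\Pr[R_\gamma\in\mathcal F].
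$$

Both quantities are functions of the costs. Finally, let $\mathcal F_v=\{S:f(S)>v\}$, which is a monotone family.

## 3 The General Scheme of the Search

A search node is a set $S$ and represents all subsets of $S$. It is pruned when $f(S)$ is at most a known lower bound $v$. Its children are obtained by deleting random elements, with expensive elements more likely to be deleted.

A solution of cost $s$ survives in $R_\gamma$ with probability $e^{-\gamma s}$, so about $e^{\gamma s}$ samples suffice to retain it. Only a fraction $P_\gamma(\mathcal F_v)$ of the samples escapes pruning. The product of these two numbers will govern the running time. We raise the budget in stages, so that $s$ is never much larger than $\mu(\mathcal F_v)$.

**Blocks and Profiles.** Let $b=\lceil\log_2n\rceil$, $m=\lceil b^{1/4}\rceil$ and $g=\lceil n/b\rceil$. Partition $\mathcal U$ into blocks $B_1,\dots,B_g$ of size at most $b$. A *profile for stage $s$* is a vector $a\in\{0,\dots,b\}^g$ with $\sum_ja_j\le s+g$. A set $X$ *fits* $a$ if $w(X\cap B_j)\le a_j$ for every $j$. Every set of cost at most $s$ fits some profile, namely $a_j=\lceil w(X\cap B_j)\rceil$.

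**The Branching Method.** Fix a profile. A *list* for $B_j$ consists of $\ell_j=\lceil(b+1)e^{a_j/m}\rceil$ independent copies of $R_{1/m}\cap B_j$. It is *valid* if every $X\subseteq B_j$ with $w(X)\le a_j$ is contained in one of its entries. A list is invalid with probability at most

$$
2^b\big(1-e^{-a_j/m}\big)^{\ell_j}\le 2^be^{-(b+1)}<\tfrac12 .
$$

Lists have polynomial size, and validity can be tested in polynomial time. We redraw each list until it is valid.

```
Algorithm 1: Branch-and-bound by random deletion

SKP(U, w, f, W):
  S* ← ∅
  for s = 1, ..., min{n, ⌈W⌉}:
    v ← f(S*)
    for each profile a for stage s:
      draw independent valid lists L[r,j] for 1 ≤ r ≤ m², 1 ≤ j ≤ g
      Search(U, 0)
  return S*

Search(S, r):
  if f(S) ≤ v: return
  if r = m²:
    for each X ⊆ S with f(X) > v:                      (listing step)
      if w(X) ≤ min{s, W} and f(X) > f(S*): S* ← X
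  else:
    for each (L_1, ..., L_g) in L[r+1,1] × ... × L[r+1,g]:
      Search(S ∩ (L_1 ∪ ... ∪ L_g), r+1)
```

The listing step deletes elements of $S$ in increasing index order and backtracks when the value drops to $v$ or below. By monotonicity, it produces each required set once, in polynomial time per set. Profiles and children are generated one at a time, so the algorithm uses polynomial space.

**Lemma 1.** *Stage $s$ lists every set $X$ with $w(X)\le s$ and $f(X)>v$. After this stage, $S^*$ is optimal for the budget $\min\{s,W\}$. In particular, the algorithm always returns an optimum.*

*Proof.* Take a profile that $X$ fits. By validity, every node containing $X$ at depth less than $m^2$ has a child containing $X$. No such node is pruned, since its value is at least $f(X)>v$. Thus $X$ is listed. The remaining claims follow by induction on $s$, because $\emptyset$ is optimal for budget $0$ and every set costs at most $n$. ∎

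**Lemma 2.** *Fix the costs, a stage $s$ and a profile. Let $0\le r\le m^2$ and $\gamma=r/m$. For every nonnegative set function $\phi$, the nodes at depth $r$ of the unpruned tree satisfy*

$$
\mathbb E\sum_{S\text{ at depth }r}\phi(S)\le\Delta\,e^{\gamma s}\,\mathbb E\,\phi(R_\gamma),\qquad\text{where }\Delta=(2b+4)^{m^2g}e^{mg}=e^{o(n)}.
$$

*Moreover, each node has $e^{o(n)}$ children and each stage has $e^{o(n)}$ profiles.*

*Proof.* An internal node has $K=\prod_j\ell_j\le(b+2)^ge^{(s+g)/m}$ children. A node at depth $r$ is specified by one position in each of $rg$ lists. Without the conditioning on validity, its set would be distributed as $R_\gamma$. Conditioning multiplies probabilities by at most $2$ per list. The expected sum is therefore at most

$$
K^r2^{rg}\,\mathbb E\phi(R_\gamma)\le\Delta e^{\gamma s}\,\mathbb E\phi(R_\gamma).
$$

We have $\ln\Delta=O(n\ln b/\sqrt b)=o(n)$. Since $s\le n$ and $m\to\infty$, we also have $\ln K=o(n)$. There are at most $(b+1)^g=e^{o(n)}$ profiles. ∎

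## 4 Tree Size Estimation

**Theorem 3.** *Let $f$ be any monotone function and let $n$ be large. With probability at least $1-e^{-n^{1/3}}$ over the costs, the following holds for every budget $W$. The expected running time of Algorithm 1, over its own random choices, is at most $c(\mathcal D)^{n+o(n)}$. The $o(n)$ term does not depend on $f$ or $W$.*

The proof rests on the following inequality. It says that a family that is likely to survive random deletion must have a cheap member.

**Lemma 4.** *For every nonempty monotone family $\mathcal F$ and every $\gamma\ge0$,*

$$
\mathbb E_w\big[\ln P_\gamma(\mathcal F)+\gamma\mu(\mathcal F)\big]\le\lambda n .
$$

*Proof.* We replace sampling by optimization one element at a time. For $0\le j\le n$, let

$$
H_j=\max_{X\subseteq[j]}\ e^{-\gamma w(X)}\Pr\big[X\cup(R_\gamma\setminus[j])\in\mathcal F\big].
$$

Then $H_0=P_\gamma(\mathcal F)$ and $H_n=e^{-\gamma\mu(\mathcal F)}$. Since $\mathcal U\in\mathcal F$, we have $e^{-\gamma n}\le H_j\le1$, so all the logarithms below are bounded.

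Fix $j\ge1$ and define

$$
\begin{aligned}
A_0&=\max_{X\subseteq[j-1]}e^{-\gamma w(X)}\Pr\big[X\cup(R_\gamma\setminus[j])\in\mathcal F\big],\\
A_1&=\max_{X\subseteq[j-1]}e^{-\gamma w(X)}\Pr\big[X\cup\{j\}\cup(R_\gamma\setminus[j])\in\mathcal F\big].
\end{aligned}
$$

Neither number depends on $w_j$, and monotonicity gives $A_1\ge A_0$. Put $x=\gamma w_j$. Splitting according to whether $j$ is present gives

$$
H_{j-1}\le e^{-x}A_1+(1-e^{-x})A_0,\qquad H_j=\max\{e^{-x}A_1,\,A_0\}.
$$

If $A_0=0$, then $H_{j-1}\le H_j$. Otherwise, set $\beta=\ln(A_1/A_0)\ge0$. Then

$$
\ln H_{j-1}-\ln H_j\le\ln\big(1+(e^\beta-1)e^{-x}\big)-(\beta-x)_+ .
$$

Condition on all costs except $w_j$. This fixes $\beta$, so the right side has conditional expectation $\psi(\gamma,\beta)\le\lambda$. In both cases, the conditional expectation of $\ln H_{j-1}-\ln H_j$ is at most $\lambda$. Summing over $j$ proves the lemma. ∎

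The threshold $v$ used by the algorithm depends on the costs, so we need this bound for all thresholds at once. We recall the bounded differences inequality.

**Lemma 5** (McDiarmid [3])**.** *Let $Z$ be a function of $n$ independent variables that changes by at most $d>0$ when one variable changes. Then $\Pr[Z\ge\mathbb EZ+t]\le\exp(-2t^2/(nd^2))$ for all $t>0$.*

**Lemma 6.** *For large $n$, with probability at least $1-e^{-n^{1/3}}$, the following both hold.*

*(a) For every nonempty $\mathcal F_v$ and every $\gamma\in\{0,\frac1m,\frac2m,\dots,m\}$,*

$$
\ln P_\gamma(\mathcal F_v)+\gamma\mu(\mathcal F_v)\le\lambda n+3mn^{2/3}.
$$

*(b) $\sum_ee^{-mw_e}\le n\,\mathbb Ee^{-m\xi}+n^{2/3}$. The right side is $o(n)$.*

*Proof.* Let $\mathcal F$ be nonempty and monotone. Changing one cost changes $\mu(\mathcal F)$ by at most $1$. As a function of $w_e$, the probability $P_\gamma(\mathcal F)$ has the form $p_0+p_1e^{-\gamma w_e}$ with $p_0,p_1\ge0$. Its logarithm therefore changes by at most $\gamma$.

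The nonempty families $\mathcal F_v$ form a finite chain that does not depend on the costs. Divide them into at most $n+1$ groups according to $\lfloor\mathbb E\mu(\mathcal F_v)\rfloor$. In each group, let $\mathcal F^+$ be the largest family and $\mathcal F^-$ the smallest. By Lemma 5, each of the inequalities

$$
\ln P_\gamma(\mathcal F^+)\le\mathbb E\ln P_\gamma(\mathcal F^+)+\gamma n^{2/3},\qquad \mu(\mathcal F^-)\le\mathbb E\mu(\mathcal F^-)+n^{2/3}
$$

fails with probability at most $e^{-2n^{1/3}}$. The same is true of the inequality in (b). There are $O(nm^2)$ inequalities in total, so all hold with the stated probability.

When they hold, every $\mathcal F_v$ in the group satisfies

$$
\begin{aligned}
\ln P_\gamma(\mathcal F_v)+\gamma\mu(\mathcal F_v)&\le\ln P_\gamma(\mathcal F^+)+\gamma\mu(\mathcal F^-)\\
&\le\mathbb E\big[\ln P_\gamma(\mathcal F^+)+\gamma\mu(\mathcal F^+)\big]+\gamma(1+2n^{2/3}).
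\end{aligned}
$$

The last step uses $\mathbb E\mu(\mathcal F^-)\le\mathbb E\mu(\mathcal F^+)+1$. Lemma 4 now gives (a). Finally, $\mathbb Ee^{-m\xi}\to0$ by dominated convergence, since $\xi>0$. ∎

*Proof of Theorem 3.* Fix costs that satisfy Lemma 6, an event that does not involve $W$. Consider one profile in stage $s$, and let $\mathcal F=\mathcal F_v$. If $\mathcal F$ is empty, the root is pruned.

Otherwise, Lemma 1 shows that $v$ is the optimum for budget $s-1$, so $\mu(\mathcal F)>s-1$. By Lemma 6(a), for every $\gamma=r/m\le m$,

$$
e^{\gamma s}P_\gamma(\mathcal F)\le e^{m}\,e^{\gamma\mu(\mathcal F)}P_\gamma(\mathcal F)\le e^{\lambda n+o(n)}. \tag{2}
$$

Apply Lemma 2 with $\phi$ the indicator of $\mathcal F$. By (2), the expected number of surviving nodes at each depth is at most $e^{\lambda n+o(n)}$. Every visited node other than the root is one of the $e^{o(n)}$ children of a surviving node. The same bound therefore holds for visited nodes.

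For the listing step, apply Lemma 2 with $\phi(S)=|\{X\in\mathcal F:X\subseteq S\}|$. The expected number of listed sets, with repetitions, is at most

$$
\Delta e^{ms}\sum_{X\in\mathcal F}e^{-mw(X)}.
$$

Let $R'$ contain each $e$ independently with probability $e^{-mw_e}/(1+e^{-mw_e})$. This is at most $e^{-mw_e}$, so $\Pr[R'\in\mathcal F]\le P_m(\mathcal F)$ by monotonicity. By Lemma 6(b),

$$
\sum_{X\in\mathcal F}e^{-mw(X)}=\Pr[R'\in\mathcal F]\prod_e(1+e^{-mw_e})\le e^{o(n)}P_m(\mathcal F).
$$

Inequality (2) with $\gamma=m$ bounds the expected listing time by $e^{\lambda n+o(n)}$. Summing over at most $n$ stages and $e^{o(n)}$ profiles completes the proof. ∎

## 5 The Lower Bound

**Theorem 7.** *For every $\epsilon\in(0,\lambda)$ there are a constant $\delta>0$ and budgets $W=W(n)$ with the following property. Consider any randomized algorithm that knows the costs and makes at most $e^{(\lambda-\epsilon)n}$ oracle calls. For every large $n$ there is a monotone submodular $f:2^{\mathcal U}\to[0,1]$ with $f(\emptyset)=0$ on which the algorithm returns a feasible $(1-\delta)$-approximate solution with probability $o(1)$. The probability is over the costs and the algorithm's random choices.*

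Oracle calls on infeasible sets are allowed. By truncation and Markov's inequality, the theorem also rules out a smaller base for the kind of guarantee in Theorem 3.

We plant many sets without looking at the costs. They are numerous enough that one of them is feasible, but too sparse for the algorithm to approach any of them. To build the objective, let $\mathcal H$ be the class of set functions $h\ge0$ whose drops $h(S)-h(S\cup\{e\})$, for $e\notin S$, are nonnegative and nonincreasing in $S$. If $h\in\mathcal H$, then $1-h$ is monotone and submodular. We use the following standard facts.

**Lemma 8.** *The class $\mathcal H$ is closed under products. For every $O\subseteq\mathcal U$, it contains every nonnegative nonincreasing convex function of $|S\setminus O|$ and every nonnegative nondecreasing convex function of $|O\setminus S|$.*

*Proof.* With $S'=S\cup\{e\}$, the drop of $h_1h_2$ is

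$$
h_1(S)\big[h_2(S)-h_2(S')\big]+h_2(S')\big[h_1(S)-h_1(S')\big].
$$

All four factors are nonnegative and nonincreasing in $S$. The second claim follows directly from convexity. ∎

*Proof of Theorem 7.* Choose $\gamma,\beta>0$ with $\psi(\gamma,\beta)\ge\lambda-\epsilon/2$. Put $z=e^\beta-1$ and $p(x)=ze^{-\gamma x}/(1+ze^{-\gamma x})$, and let

$$
\Lambda=\mathbb E\ln(1+ze^{-\gamma\xi}),\qquad M=\mathbb E(\beta-\gamma\xi)_+,\qquad\omega=\mathbb E[\xi\,p(\xi)].
$$

Thus $\psi(\gamma,\beta)=\Lambda-M$. Let $\nu=\lambda-3\epsilon/4>0$, and let $\mathrm{Ent}$ denote the binary entropy function in nats. Fix $\eta\in(0,\frac12)$ so small that $\tau=\Lambda-M-(2\gamma+3)\eta$ satisfies

$$
\tau-\mathrm{Ent}(\eta)-2\beta\eta>\nu .
$$

Define

$$
W=(\omega+\eta)n,\qquad\Theta=\gamma W+(M+\eta)n,\qquad k=\min\{n,\lfloor\Theta/\beta\rfloor\},\qquad t=\lceil\eta n\rceil .
$$

**The Costs.** By the law of large numbers, with probability $1-o(1)$ we have

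$$
\sum_e(\beta-\gamma w_e)_+\le(M+\eta)n,\qquad\sum_e\ln(1+ze^{-\gamma w_e})\ge(\Lambda-\eta)n,\qquad\Big|\sum_ew_ep(w_e)-\omega n\Big|\le\frac{\eta n}2 .
$$

Call such costs *typical*. For typical costs, every feasible $S$ satisfies

$$
\beta|S|\le\gamma w(S)+\sum_e(\beta-\gamma w_e)_+\le\Theta,
$$

so $|S|\le k$.

Let $Y$ contain each $e$ independently with probability $p(w_e)$. Then

$$
\Pr[Y=O]=\frac{z^{|O|}e^{-\gamma w(O)}}{\prod_e(1+ze^{-\gamma w_e})}.
$$

The variance of $w(Y)$ is at most $n$. For typical costs and large $n$, Chebyshev's inequality gives $(\omega-\eta)n\le w(Y)\le W$ with probability at least $\frac12$. Consequently,

$$
\sum_{O\text{ feasible}}z^{|O|}\ge\tfrac12e^{\gamma(\omega-\eta)n+(\Lambda-\eta)n}=\tfrac12e^{\Theta+\tau n+\eta n}. \tag{3}
$$

**The Planted Sets.** Let $\rho=e^{-\Theta-\tau n}$. Independently of the costs and of each other, plant each set $O$ of size at most $k$ with probability $\rho z^{|O|}$. This is at most $\rho e^{\beta k}\le1$. For typical costs, (3) shows that no feasible set is planted with probability at most $\exp(-\frac12e^{\eta n})=o(1)$.

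Say that $O$ is *near* $S$ if $|O\setminus S|<t$. In that case $O\subseteq S\cup X$ for some $X$ with $|X|\le t-1\le\eta n$. There are at most $e^{\mathrm{Ent}(\eta)n}$ such sets $X$, and

$$
\sum_{O\subseteq S\cup X}z^{|O|}=e^{\beta|S\cup X|}.
$$

Hence, for every fixed $S$ with $|S|\le k+t+1$ and for large $n$,

$$
\mathbb E\big[\text{number of planted sets near }S\big]\le e^{\mathrm{Ent}(\eta)n}\rho\,e^{\beta(k+2t)}\le e^{-\nu n}. \tag{4}
$$

Let $\kappa=\lceil1/\nu\rceil$. By independence, the probability that at least $\kappa$ planted sets are near $S$ is at most $e^{-\nu n\kappa}\le e^{-n}$.

Call the planted family *sparse* if no planted set is near $\emptyset$ and at most $\kappa$ are near each set of size at most $k+t+1$. By (4) and a union bound over $2^n$ sets, the family is sparse with probability $1-o(1)$.

**The Objective.** Let $q=t/(t+1)$. Define $u(d)=(d/t)q^{d-t}$ for $0\le d\le t$, and $u(d)=1$ for $d\ge t$. Put

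$$
h_0(S)=q^{\kappa|S|}\Big(1-\frac{|S|}{k+t}\Big)_+,\qquad h(S)=h_0(S)\prod_{O\text{ planted}}u(|O\setminus S|).
$$

Let $f_0=1-h_0$. Set $f=1-h$ if the planted family is sparse, and $f=f_0$ otherwise. Lemma 8 gives $h_0\in\mathcal H$. We now check that $h\in\mathcal H$ in the sparse case.

The sequence $\chi(d)=q^{-d}u(d)$ has increments $\chi(d+1)-\chi(d)=q^{-\max\{d,t\}}/t$. It is therefore nonnegative, nondecreasing and convex. By Lemma 8, for each $O$ the function

$$
h_O(S)=q^{|S|}u(|O\setminus S|)=q^{|O|}\,q^{|S\setminus O|}\,\chi(|O\setminus S|)
$$

belongs to $\mathcal H$.

Membership in $\mathcal H$ can be checked on the sets between $S$ and $S\cup\{i,j\}$, for all $S$ and all $i,j\notin S$, possibly equal. If $|S|\ge k+t$, then $h$ vanishes on these sets. Otherwise, let $O_1,\dots,O_r$ be the planted sets near $S\cup\{i,j\}$, where $r\le\kappa$. Every other planted set contributes a factor $1$ on all $X\subseteq S\cup\{i,j\}$. On these sets,

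$$
h(X)=\Big(1-\frac{|X|}{k+t}\Big)_+\,q^{(\kappa-r)|X|}\,h_{O_1}(X)\cdots h_{O_r}(X).
$$

The right side is a function in $\mathcal H$, so the required inequalities hold.

Thus $f$ is monotone and submodular, with $f(\emptyset)=0$ and $0\le f\le1$. In the sparse case, every planted set has value $1$. Moreover, $f(S)=f_0(S)$ whenever $|S|\ge k+t$ or no planted set is near $S$. Finally, every $S$ with $|S|\le k$ satisfies

$$
h_0(S)\ge q^{\kappa n}\frac t{k+t}\ge\frac\eta2e^{-\kappa/\eta}=:2\delta .
$$

**The Algorithm.** Fix typical costs and the algorithm's random choices, and run it on $f_0$. Its queries and its output are now fixed sets. Consider those of size less than $k+t$. By (4), the probability that a planted set is near one of them is at most

$$
\big(e^{(\lambda-\epsilon)n}+1\big)e^{-\nu n}=o(1).
$$

So, with probability $1-o(1)$, the run on $f$ is identical and its output, if feasible, has value at most $1-2\delta$. Also with probability $1-o(1)$, the family is sparse and contains a feasible set, in which case the optimum is $1$.

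The overall success probability is therefore $o(1)$. Since $f$ was drawn independently of the costs, averaging gives one fixed $f$ with this property. ∎

**Coverage Objectives.** All four benchmark objectives in [11] are weighted coverage functions. For exact optimization, the lower bound holds within this class, if exponentially many items are allowed.

Let $\mathcal G$ be the monotone family of sets that have size greater than $k$ or contain a planted set. Discard the event that $\emptyset$ is planted, which has probability $o(1)$. Put $h(S)=0$ for $S\in\mathcal G$, and $h(S)=(2n)^{-|S|}$ otherwise. Define

$$
y(T)=\sum_{X\supseteq T}(-1)^{|X\setminus T|}h(X).
$$

This is $0$ for $T\in\mathcal G$, and otherwise it is at least $h(T)\big(2-(1+\frac1{2n})^n\big)\ge0$. Möbius inversion gives

$$
1-h(S)=\sum_{T\not\supseteq S}y(T).
$$

So $1-h$ is the coverage function in which element $e$ covers the item $T$, of weight $y(T)$, exactly when $e\notin T$. With probability $1-o(1)$, every optimal solution contains a planted set. Comparing with the run in which nothing is planted, as above, shows that the algorithm finds such a solution with probability $o(1)$.

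## 6 Consequences and Comparisons

**The Value of the Base.** Any dispersion in the costs lowers the base.

**Proposition 9.** *If $\mathcal D$ is a point mass, then $c(\mathcal D)=2$. For every $\mathcal D$ on $(0,1]$,*

$$
c(\mathcal D)\le2-\min_\theta\mathbb E|\xi-\theta|.
$$

*Proof.* The argument of the logarithm in (1) is at most $2$. For a point mass at $x$, the choice $\beta=\gamma x$ makes it $2-e^{-\gamma x}$, which tends to $2$.

For the second claim, take $\gamma>0$ and write $\beta=\gamma\theta$. The argument of the logarithm decreases in $\theta$ for $\theta\ge1$, so we may assume $\theta\le1$. Then $\max\{\beta,\gamma\xi\}\le\gamma$. By convexity, $e^{-\gamma y}\le1-y(1-e^{-\gamma})$ for $y\in[0,1]$. With $\sigma=\mathbb E|\xi-\theta|\le1$, Jensen's inequality gives

$$
e^{\psi(\gamma,\beta)}\le2-\sigma(1-e^{-\gamma})-e^{-\gamma}\le2-\sigma .\qquad∎
$$

Table 1 gives rounded numerical estimates of (1). Its first three rows are the cost models of [11], where we read $0.2$ as the standard deviation. No proof depends on these estimates.

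| Cost distribution | Approximate maximizer $(\gamma,\beta)$, in the stated units | $c(\mathcal D)$ |
|---|---|---|
| Unit | $\gamma=\beta\to\infty$ | $2$ |
| Normal$(1,0.2)$, clamped to $[0.1,1.9]$ | $(2.2,\,2.2)$ | $1.62$ |
| Uniform on $[0.4,1.6]$ | $(1.6,\,1.8)$ | $1.48$ |
| Uniform on $(0,1]$ | $(2.5,\,1.7)$ | $1.36$ |

*Table 1: The optimal base for four cost distributions.*

**Perturbed Costs.** Suppose an adversary also chooses nominal costs $\bar w_e\in[\alpha,1]$, for a constant $\alpha>0$. The actual costs are $w_e=\bar w_e\xi_e$, with independent $\xi_e\sim\mathcal D$. Theorem 3 still holds with base $c(\mathcal D)$. In Lemma 4, step $j$ now contributes $\psi(\gamma\bar w_j,\beta)\le\lambda$. In Lemma 6(b), $\mathbb Ee^{-m\xi}$ is replaced by $\mathbb Ee^{-m\alpha\xi}$. Everything else uses only independence and $0<w_e\le1$.

**Monotone Subset Minimization.** Let $\mathcal F$ be a nonempty monotone family with $\emptyset\notin\mathcal F$, given by a membership oracle. Run Algorithm 1 on its indicator function with $W=n$. By Lemma 1, the first successful stage $s$ lists all members of cost at most $s$, including a cheapest one.

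Thus a cheapest member can be found within the time bound of Theorem 3. The family $\mathcal G$ from Section 5 shows that the base is optimal in the membership model. The upper bound applies, for example, to Weighted Hitting Set, to Weighted Set Cover with $n$ sets, and to weighted vertex deletion to any hereditary graph class recognizable in polynomial time.

**Comparing with Element Branching.** An *element-branching tree* has nodes $T=(S_T,C_T,W_T)$, consisting of the selected set, the candidate set and the remaining budget. It splits a node by including or excluding one candidate. It may close a node if $W_T<0$, if $C_T=\emptyset$, or if the optimum is at least

$$
f(S_T\cup X)+\max_{Y\subseteq C_T\setminus X,\ w(Y)\le W_T}\ \sum_{e\in Y}f(e|S_T\cup X) \tag{5}
$$

for some $X\subseteq C_T$ with $w(X)\le W_T$. The knapsack, fractional knapsack and refined subset bounds of [11] are each at least the minimum of (5) over $X$. Both branching methods of [11] unfold into such trees, with a polynomial increase in size.

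**Proposition 10.** *Let $f(S)=1-2^{-|S|}$ and $W=w(\mathcal U)/2$. For every $\mathcal D$, with probability $1-o(1)$, every element-branching tree has at least $2^{n-o(n)}$ leaves.*

*Proof.* Suppose $W_T\ge2$ and $w(C_T)\ge W_T+2$. For every allowed $X$, the set $C_T\setminus X$ contains at least two elements, and any two fit into $W_T$. Then (5) is at least $1$, which exceeds the optimum, so the node cannot be closed. It follows that at every leaf, the included cost $I$ or the excluded cost $E$ exceeds $W-2$.

Descend from the root by fair coin flips. The difference $I-E$ is a martingale with at most $n$ increments, each of absolute value at most $1$. With probability at least $\frac34$, the leaf reached has $|I-E|\le2\sqrt n$, and hence $w(C_T)<4+2\sqrt n$.

With probability $1-o(1)$, only $o(n)$ elements cost less than $n^{-1/4}$. In that case each such leaf has $|C_T|=o(n)$, and so has depth $n-o(n)$. It is reached with probability at most $2^{-n+o(n)}$, which gives the bound. ∎

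## 7 Conclusion and Discussion

We have determined the optimal base for solving the SKP exactly in the value-oracle model, with an arbitrary objective and independent, identically distributed bounded costs. Every nonconstant cost distribution breaks the $2^n$ barrier. The optimal base is reached with the simplest upper bound, monotonicity, provided that the search branches by random deletion.

The results are asymptotic. The $o(n)$ term in Theorem 3 decays slowly, and we have not run experiments. Submodular bounds such as those of [11] can be added at any node and may help greatly on particular objectives, although they cannot lower the worst-case base.

Three questions remain open. The first is the optimal base for each fixed ratio $W/n$, since Theorem 7 chooses the budget. The second is whether a deterministic algorithm attains $c(\mathcal D)$. The third is whether SETH implies the same lower bound for explicitly represented objectives.
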